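# Universal Coding for Conformal Training: Competing with Every Additive Score in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns any score into prediction sets with valid coverage, but the size of those sets depends on the score. When the target has $d$ coordinates, a score trained by cross-entropy can give sets exponentially larger than those of another score in the same model. We use universal coding to avoid this loss, with no assumption on the data distribution. For targets in $[M]^d$, we train one score in time polynomial in $d$, $M$ and $1/\varepsilon$. At any level $1-\alpha$, its sets are within a factor $(dM/\varepsilon)^{O(1/\varepsilon)}$ of the smallest set that any additive score attains at level $1-\alpha+\varepsilon$. Analogous guarantees hold for convex additive scores in multi-output regression, for Markov models with transition probabilities bounded away from zero, and for competitors with side information that the learner never sees. All follow from a coding theorem for individual sequences: an efficient online code comes within $O(\varepsilon^{-1}\log(dM/\varepsilon))$ nats of every product distribution on all but an $\varepsilon$ fraction of the words in any sufficiently long sequence.

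## 1 Introduction

Many predictions have several coordinates at once, such as a set of diagnoses, a tagged sentence or a trajectory. Conformal prediction (CP) [20] and its split variant (SCP) [14] guarantee coverage in these problems whatever score is used. They do not guarantee small sets. With exponentially many candidate labels, a slightly wrong score can inflate a set by an exponential factor.

Correia et al. [7] identified CP with list decoding and bounded the conditional entropy of the target through prediction sets. They proposed minimizing these bounds, and the cross-entropy can be motivated in the same way. The argument is that the true distribution gives the smallest sets. This leaves open what training can achieve when the true distribution is outside the model and too complex to learn. Can an efficient algorithm still produce sets almost as small as the best in the model? Cross-entropy training cannot (Example 2.3), and direct minimization of size is NP-hard even to approximate for Euclidean balls [8].

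In this work we answer the question positively for the class of all additive scores $\sum_i s_i(y_i)$. These are the memoryless metrics of list decoding, here with a different unknown function at each coordinate. Our main result is a coding theorem that controls the code length of almost every word, where cross-entropy controls only the average. It holds for adversarial data and extends to sources with memory.

We give two applications:

1. A conformal training algorithm whose log set size exceeds the optimum by only $O(\log d)$, for a fixed alphabet and fixed coverage slack. The optimum itself is typically of order $d$.
2. The same guarantee against competitors that use side information.

The results include regression, a direction proposed in [7]. There, the best earlier guarantee we know of had an excess of $d^{1/2+o(1)}$ and applied to balls [8], which correspond to one particular shape of additive score.

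Section 2 relates prediction sets to codes, and Section 3 presents the coding theorem. Sections 4 and 5 treat conformal training and side information. We discuss related work in Section 6 and conclude in Section 7. Full proofs are in Appendix B.

## 2 Background

We write $[M]=\{1,\dots,M\}$ and $\|\cdot\|$ for the Euclidean norm, and logarithms are natural. The label space $\mathcal Y$ is $[M]^d$ with $M\ge2$, or $\mathbb R^d$. Accordingly, $|H|$ denotes cardinality or volume. Running times count arithmetic operations, with eigendecomposition treated as a polynomial-time primitive.

### 2.1 Conformal Prediction

Given a score $s(x,y)$ and $n$ calibration points, SCP takes the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value $\hat s$ among the calibration scores and $+\infty$. It returns
$$\mathcal C(x)=\{y:s(x,y)\le\hat s\}.$$
If the calibration and test points are exchangeable, then $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$ [14, 20]. All our predictors have this form, so only their size needs proof.

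A pretrained model enters through a size-preserving bijection $\phi_x:\mathcal Y\to\mathcal Y$ for each input $x$. In regression one can take $\phi_x(y)=y-f(x)$. In classification one can replace $y_i$ by its rank under the model, given $x$ and possibly $y_1,\dots,y_{i-1}$. We call $W=\phi_X(Y)$ the *residual*. A set $H\subseteq\mathcal Y$ defines prediction sets $\phi_x^{-1}(H)$ of size $|H|$ and coverage $\mathbb P(W\in H)$. The law of $W$ is arbitrary throughout.

A *$\gamma$-chain* is a Markov chain on $[M]^d$, $d\ge2$, whose initial and transition probabilities are all at least $\gamma>0$. Its transition matrices may differ from step to step.

**Definition 2.1 (Competitors).** We consider three classes of nonempty sets.

- *Additive sets* are sets $\{y\in[M]^d:\sum_i s_i(y_i)\le t\}$, with arbitrary real functions $s_i$.
- *Convex additive sets* are sets $\{y\in\mathbb R^d:\sum_i s_i(y_i)\le t\}$ of finite positive volume, with $s_i:\mathbb R\to(-\infty,\infty]$ convex and lower semicontinuous.
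- *Markov sets* are sets $H=\{y:p(y)\ge\tau\}$, where $p$ is a $\gamma$-chain and $\gamma\le p(H)\le1-\gamma$.

The first class contains every halfspace of the Boolean cube and every superlevel set of a product distribution. The second contains all weighted $\ell_r$ balls, $1\le r\le\infty$, and the sublevel sets of coordinatewise Huber and pinball losses. The learner is not given the weights, scales or shapes.

### 2.2 Prediction Sets as Codes

A *code* is a function $q\ge0$ on $\mathcal Y$ whose sum, or integral, is at most one. It assigns length $\log(1/q(y))$ to $y$ and satisfies
$$|\{y:q(y)\ge\tau\}|\le1/\tau.\tag{1}$$
Conversely, each competitor can be described by a simple code at a small cost.

**Lemma 2.2 (Sets to Codes).** For each $H$ in Definition 2.1 there is a distribution $p$ with $p(y)\ge1/(\kappa|H|)$ for all $y\in H$, where

- for additive sets, $p$ is a product distribution and $\kappa=128d^2M$;
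- for convex additive sets, $p$ is a product density and $\kappa=e(d+1)$;
- for Markov sets, $p$ is the defining chain and $\kappa=2d/\gamma^4$.

It therefore suffices to learn a code that is nearly as short as $p$ on most residuals. Being shorter on average is not enough.

**Example 2.3.** Let $W=(u,v)\in\{0,1\}^{d}\times\{0,1\}^d$. With probability $0.9$, let $u=0$ and let $v$ be uniform. Otherwise let every bit be one. The additive set $\{u=0\}$ has coverage $0.9$ and size $2^d$.

The product distribution of least cross-entropy has marginals $0.1$ and $0.55$. Up to a constant, its score is $a\,\#u-b\,\#v$, where $\#$ counts ones, $a=\log9$ and $b=\log(11/9)>a/11$. A sublevel set with coverage at least $0.8$ contains some $(0,v)$ with $\#v\le d/2$. It then contains every word with $\#u\le\beta d$ and $\#v\ge(1/2+11\beta)d$. Its size is at least
$$\exp\big(d[h_b(\beta)+h_b(1/2+11\beta)]-o(d)\big),$$
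where $h_b$ is the binary entropy. For small $\beta>0$ this is $2^de^{\Omega(d)}$.

## 3 Universal Coding Applied to Conformal Prediction

We first work with an arbitrary sequence of words $y_1,y_2,\dots\in[M]^d$. The learner must fix a code $q_t$ before it sees $y_t$.

**Theorem 3.1 (Pointwise Universal Coding).** Let $\mathcal P$ be the class of product distributions on $[M]^d$, or the class of $\gamma$-chains. For every $m\ge1$ and $\varepsilon\in(0,1)$ there is a deterministic online algorithm with the following property. For every sequence $y_1,\dots,y_T$ and all $p^{(1)},\dots,p^{(m)}\in\mathcal P$,
$$\log\frac1{q_t(y_t)}\le\min_{j\le m}\log\frac1{p^{(j)}(y_t)}+R$$
holds in all but $\varepsilon T+T_0$ rounds, where
$$R=O\Big(\frac m\varepsilon\log\frac{dMm}\varepsilon\Big),\qquad T_0=O\Big(md^2M^2\log\frac{dMm}\varepsilon\Big).$$
Updating or evaluating $q_t$ takes time polynomial in $d$, $M$ and $m/\varepsilon$. The implied constants are absolute for product distributions and polynomial in $1/\gamma$ for chains.

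The competitors may be chosen in hindsight. Each may be fitted to a small part of the sequence and, in the product case, give probability zero to the rest. The proof combines a Kraft inequality for a family of codes with a mistake bound for selecting among them.

### 3.1 Kraft Inequalities for Penalized Likelihood

A *concave family* consists of a compact convex set $\Theta\subseteq\{\theta\in\mathbb R^N:\|\theta\|\le r\}$, with $r\ge1$, and functions $L_y:\Theta\to[-\infty,\infty)$. Each $L_y$ is upper semicontinuous and finite somewhere, and $L_y(\theta)+\|\theta\|^2$ is concave. For a positive definite matrix $A$ and $c\in\mathbb R^N$, define
$$\Phi_{A,c}(y)=\max_{\theta\in\Theta}\big\{L_y(\theta)-(\theta-c)^\top A^{-1}(\theta-c)\big\},\qquad\Phi_A=\Phi_{A,0}.\tag{2}$$
This is a convex optimization problem. We measure the flexibility of the penalty by
$$\mathrm{df}(A)=\operatorname{tr}A(I+A)^{-1}.$$

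For product distributions we use square roots of probabilities as parameters. Take $N=dM$, $r=\sqrt d$, $\Theta=\{\theta\ge0:\|\theta\|\le r\}$ and
$$L_y(\theta)=2\sum_{i=1}^d\log\theta_{i,y_i}-\|\theta\|^2+d.\tag{3}$$
If $\theta_{i,a}=\sqrt{p_i(a)}$, then $L_y(\theta)=\log p(y)$.

**Proposition 3.2 (Kraft Bound).** For the family (3), every positive definite $A$ and every $c$,
$$\sum_ye^{\Phi_{A,c}(y)}\le\det(I+A).$$

Rare symbols give (3) unbounded curvature, so a Laplace approximation does not prove this bound. We instead average over complex values of $\theta$. For chains we use a different argument.

**Proposition 3.3 (Kraft Bound with Memory).** There is a concave family with $N\le dM^2$ and $r=2d/\gamma$ such that every $\gamma$-chain $p$ satisfies $\log p(y)=L_y(\theta)$ for some $\theta\in\Theta$ and all $y$. For this family, $k\ge1$ and $\mathrm{df}(A)\le k$ imply
$$\log\sum_ye^{\Phi_A(y)}\le1+2Kk+3Kk\log\big(1+2r\sqrt{2KN}\big),\qquad K=\gamma^{-70}.$$

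### 3.2 Learning the Penalty

The following algorithm weakens the penalty in a direction that would have helped the current word. It then strengthens the penalty in all directions to keep $\mathrm{df}$ small. The normalization in step 2 limits the influence of any one word.

> **Algorithm 1.** Given $k\ge2$, set $\eta=(N+1)^{-2}$ and $A_1=I/N$. In round $t$:
>
> 1. Let $z_t$ attain the maximum in $\Phi_{A_t}(y_t)$, and let $g_t=A_t^{-1}z_t$.
> 2. Form $\displaystyle\widetilde\Sigma=I+A_t+\eta\,\frac{(z_t+g_t)(z_t+g_t)^\top}{1+\langle g_t,z_t\rangle}$.
> 3. For $\rho\ge0$, obtain $A(\rho)$ from $e^{-\rho}\widetilde\Sigma-I$ by raising all eigenvalues below $1/N$ to $1/N$.
> 4. Set $A_{t+1}=A(\rho_t)$, where $\rho_t$ is the least $\rho\ge\eta/k$ with $\mathrm{df}(A(\rho))\le k$.

**Proposition 3.4 (Mistake Bound).** Run Algorithm 1 on any concave family and any sequence, and put $\Lambda=kr^2/\eta$. For all $t$,
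$$\mathrm{df}(A_t)\le k,\qquad\log\det(I+A_t)\le k(1+\log\Lambda).$$
Moreover, let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $m$. In all but
$$\frac{120\,mT}k+24\,m(N+1)^2\log\Lambda$$
of the first $T$ rounds, every $\theta\in\Theta\cap V$ satisfies
$$L_{y_t}(\theta)\le\Phi_{A_t}(y_t)+\tfrac12-\tfrac12\|\theta-z_t\|^2.\tag{4}$$

*Proof of Theorem 3.1.* Take $k=\lceil120m/\varepsilon\rceil$ and let $V$ be the span of the parameters of $p^{(1)},\dots,p^{(m)}$. Let $q_t$ be $e^{\Phi_{A_t}}$ divided by the upper bound on its sum from Proposition 3.2 or 3.3. Then $q_t$ is a code, and Proposition 3.4 gives the stated $R$ and $T_0$. ∎

Together with (1) and Lemma 2.2, the case $m=1$ gives a list decoder that competes with all additive metrics at all list sizes.

**Corollary 3.5 (Universal List Decoding).** Let $\Gamma=128d^2Me^R$. For every $v\ge1$, the list $\mathcal C_t=\{y:q_t(y)\ge1/(\Gamma v)\}$ has at most $\Gamma v$ elements. For every sequence and every additive set $H$ with $|H|\le v$,
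$$\#\{t\le T:y_t\notin\mathcal C_t\}\le\#\{t\le T:y_t\notin H\}+\varepsilon T+T_0.$$

## 4 Conformal Training

To train a score, we pass the training residuals through Algorithm 1 once and average the codes:
$$Q=\frac1T\sum_{t=1}^Tq_t,\qquad s(x,y)=-\log Q(\phi_x(y)).$$
In regression we first divide each axis into intervals using a separate sample. From now on the data are i.i.d., $\varepsilon,\delta\in(0,1/2)$, and
$$\zeta=\frac{dM}\varepsilon\log\frac4\delta.$$
In regression the factor $M$ is omitted from $\zeta$. For Markov sets, implied constants depend on $\gamma$.

**Theorem 4.1 (Conformal Training).** For each class in Definition 2.1 there is a training algorithm that uses $\zeta^{O(1)}$ samples and time, and whose score can be evaluated in time $\zeta^{O(1)}$, with the following property. Fix any distribution of $(X,Y)$, any $\alpha\in(0,1)$, and any $H$ in the class with $\mathbb P(W\in H)\ge1-\alpha+\varepsilon$. Apply SCP with $n\ge8\varepsilon^{-2}\log(4/\delta)$ calibration points. Then $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$, and with probability at least $1-\delta$,
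$$|\mathcal C(x)|\le\zeta^{O(1/\varepsilon)}\,|H|\qquad\text{for every }x.$$

Training does not use $\alpha$. Correia et al. [7] examined empirically whether conformal training overfits to the level it was trained for. Here one score has the guarantee at each level.

For fixed $\varepsilon$, additional polynomial time removes the dependence of the coding loss on the dimension. Only the factor $\kappa$ of Lemma 2.2 remains.

**Proposition 4.2 (Dimension-Free Coding Loss).** Suppose the training algorithm is given $\alpha$ and $\zeta^{O(1/\varepsilon)}$ time, still with $\zeta^{O(1)}$ samples. Then the factor in Theorem 4.1 can be replaced by $e^{O(1/\varepsilon)}d^2M$ for additive sets and by $e^{O(1/\varepsilon)}d$ for convex additive sets.

## 5 Side Information

The side information studied in [7] takes finitely many values, such as a superclass or a device identifier. Let $Z\in[m]$ be any such variable, jointly distributed with $(X,Y)$. A competitor that sees $Z$ may use a different score and threshold for each value. It chooses sets $H_1,\dots,H_m$ and has expected size $\mathbb E|H_Z|$.

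**Theorem 5.1 (Side Information).** Let $H_1,\dots,H_m$ belong to one class of Definition 2.1, with $\mathbb P(W\in H_Z)\ge1-\alpha+\varepsilon$. Using $(m\zeta)^{O(1)}$ samples and time, one can train a score whose SCP sets, calibrated as in Theorem 4.1, satisfy the following with probability at least $1-\delta$.

1. If the learner observes $Z$, every set has size at most $(m\zeta)^{O(1/\varepsilon)}\,\mathbb E|H_Z|$.
2. If the learner never observes $Z$, every set has size at most $(m\zeta)^{O(m/\varepsilon)}\,\mathbb E|H_Z|$.

In the second case the groups need not be separated or identifiable, and the algorithm does not estimate them. Its score ignores $Z$, so coverage does not depend on whether $Z$ is available in the same way at calibration and at test time.

## 6 Related Work

Conformal training was developed by Stutz et al. [18], among others, and given information-theoretic objectives in [7]. Later work relates set size to entropy for batches of test points [3] and to information gain [21]. Braun et al. [5] study volume minimization for multivariate regression. Statistical guarantees for minimum volume sets go back at least to [15] and require optimizing over the class of sets.

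The closest computational work is by Gao et al. [8]. For fixed coverage slack, they find in polynomial time an ellipsoid whose volume is at most $\exp(d^{1/2+o(1)})$ times that of the best ball. They also show that outputting a ball within a factor $\exp(d^{1-c})$ is NP-hard for every $c>0$. The idea of avoiding this hardness by leaving the competitor class, and of treating directions of large variance separately, is theirs. Theorem 4.1 gives a polynomial factor against all convex additive sets and also treats discrete labels and memory. Their later result [9] allows rotated ellipsoids, which we do not. For condition number $\beta$ it has volume factor $O(\beta)^{O(cd)}$ and miscoverage $O(\alpha/c)$. Srinivas [17] studies size guarantees for intervals on adversarial sequences.

On the information theory side, (2) is a penalized form of Shtarkov's code [16], known as normalized maximum likelihood with luckiness [10]. Without a limit on computation, a code that is competitive on most words exists by the argument of Bell and Cover [4]. Merhav [13] studies decoders that are universal relative to a class of metrics. The point of Theorem 3.1 is efficiency for a class whose dimension grows with the word length.

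Our proofs borrow several tools. Proposition 3.2 uses Bargmann's inequality for entire functions [2], and a related complex Gaussian argument appears in work on permanents [1]. The update in Algorithm 1 resembles Tyler's scatter estimator [19] and the second-order perceptron [6]. We also use the martingale method for Markov chains [11] and online-to-batch conversion [12].

## 7 Conclusion

We showed that conformal training can compete, in polynomial time and for arbitrary distributions, with the best additive score on an exponentially large or continuous label space. The link between prediction sets and codes yields such a guarantee once code lengths are controlled word by word. The same algorithm handles $\gamma$-chains and unobserved side information. Two extensions remain open: Markov chains with arbitrarily small transition probabilities, and scores $\sum_is_i(x_i,y_i)$ under an arbitrary input distribution.

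## A Limitations and Other Remarks

**Limitations.** This work is theoretical and reports no experiments. We have not optimized the polynomials, and we do not prove that the exponent $1/\varepsilon$ is necessary. Competitors use the input only through $\phi_x$ and $Z$. The learned score is not itself additive. Membership in its sets can be tested efficiently, but we do not give a method to enumerate them.

**Approximate computation.** The proofs use exact maximizers in (2). Suppose instead that $\hat z\in\Theta$ has objective value within $\omega$ of the maximum, and that this value replaces $\Phi$. The Kraft bounds still hold, because $\Phi$ only decreases. Strong concavity gives $\|\hat z-z\|\le\sqrt\omega$. Since $\|A_t^{-1}\|\le N$, inequality (6) below holds for $\hat z$ with additive error $\omega+O(Nr\sqrt\omega)$. The rest of that proof uses only $\hat z\in\Theta$. An inverse polynomial $\omega$ therefore increases $R$ by at most one. Rounding $\rho_t$ up to a multiple of $\eta/k$ changes only the constant $5$ in (5), to $6$.

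## B Proofs of Main Theoretical Results

### B.1 Sets to Codes

*Proof of Lemma 2.2.*

**Additive sets.** Write $s=\sum_is_i$. If $|H|\ge M^d/2$, take $p$ uniform. Otherwise consider the product distributions $p_\lambda\propto e^{-\lambda s}$. We have $p_0(H)<1/2$. Also $p_\lambda(H)\to1$ as $\lambda\to\infty$, because $H$ contains all minimizers of $s$. Choose $p=p_\lambda$ with $p(H)=1/2$, and put $\tau=\min_Hp$. Outside $H$ we have $p<\tau$.

Draw $Y,Y'$ independently from $p$. Consider the event that $Y\in H$, $Y'\notin H$, and each of their $2d$ symbols has marginal probability at least $1/(16dM)$. This event has probability at least $1/4-1/8=1/8$.

Each hybrid $Y^{(i)}=(Y'_1,\dots,Y'_i,Y_{i+1},\dots,Y_d)$ has law $p$. On the event above, some $i\in\{0,\dots,d-1\}$ has $Y^{(i)}\in H$ and $Y^{(i+1)}\notin H$. For this $i$,
$$p(Y^{(i)})\le16dM\,p(Y^{(i+1)})\le16dM\tau.$$
A union bound over $i$ gives $1/8\le d\cdot16dM\tau|H|$, as required.

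**Markov sets.** Use the same hybrids with the defining chain $p$. The event $\{Y\in H,\ Y'\notin H\}$ has probability at least $\gamma/2$. The law of each hybrid is at most $p/\gamma$ pointwise. Changing one symbol changes $p$ by a factor of at most $\gamma^{-2}$. Hence $\gamma/2\le d\gamma^{-3}\tau|H|$.

**Convex additive sets.** The set $H$ is closed and convex with finite positive volume, so it is compact. Thus each $s_i$ attains its minimum, which we normalize to zero. If this makes $t=0$, then $H$ is a product of intervals. In that case replace each $s_i$ by zero on its interval and $+\infty$ elsewhere, and take $t=1$. We may therefore assume $t>0$.

Let $v(u)=|\{s\le u\}|$. By the Brunn–Minkowski inequality, $\log v$ is concave on $(0,\infty)$. Contracting toward a minimizer of $s$ shows that $v(u)\le(u/t)^dv(t)$ for $u\ge t$. So the right derivative $\lambda$ of $\log v$ at $t$ lies in $[0,d/t]$, and $v(u)\le|H|e^{\lambda(u-t)}$ for all $u>0$. With $\lambda'=\lambda+1/t$,
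$$\int e^{-\lambda's(y)}dy=\lambda'\int_0^\infty e^{-\lambda'u}v(u)\,du\le\lambda't\,e^{-\lambda t}|H|.$$
Since $\lambda't\le d+1$, the product density $p\propto e^{-\lambda's}$ is at least $1/(e(d+1)|H|)$ on $H$. ∎

For later use, this last density has the form $p\propto\exp(-\sum_if_i(y_i))$. Each $f_i\ge0$ is convex with compact sublevel sets, and $\sum_if_i(y_i)\le d+1$ on $H$.

### B.2 Kraft Bound

*Proof of Proposition 3.2.* Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^N$. An entire function $G(u)=\sum_ab_au^a$, summed over multi-indices, satisfies $\mathbb E|G(\xi)|^2=\sum_a|b_a|^2a!$. Cauchy–Schwarz then gives Bargmann's inequality
$$|G(u)|^2\le e^{\|u\|^2}\,\mathbb E|G(\xi)|^2.$$

For $v\in\mathbb C^N$, define the entire function
$$G_y(v)=\exp\big(\tfrac d2-c^\top v-\tfrac12\|c\|^2\big)\prod_{i=1}^d(c+v)_{i,y_i}.$$
Summing over $y$ factorizes. Using $ex\le e^x$ in each factor,
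$$\sum_y|G_y(v)|^2=e^{-2\operatorname{Re}c^\top v-\|c\|^2}\prod_{i=1}^d\Big(e\sum_{a=1}^M|(c+v)_{i,a}|^2\Big)\le e^{\|v\|^2}.$$

Put $D=(I+A^{-1})^{-1}$, so that $I-D=(I+A)^{-1}$. For $\theta=c+v\in\Theta$, equation (3) gives
$$\exp\big(L_y(\theta)-v^\top A^{-1}v\big)=|G_y(v)|^2e^{-v^\top D^{-1}v}\le\mathbb E|G_y(D^{1/2}\xi)|^2.$$
The last step is Bargmann's inequality for $u\mapsto G_y(D^{1/2}u)$, applied at $u=D^{-1/2}v$. The right side does not depend on $\theta$. Maximizing over $\theta$ and summing over $y$,
$$\sum_ye^{\Phi_{A,c}(y)}\le\mathbb E\,e^{\|D^{1/2}\xi\|^2}=\frac1{\det(I-D)}=\det(I+A).\qquad∎$$

### B.3 Kraft Bound with Memory

*Proof of Proposition 3.3.*

**The family.** Let $\mathcal F$ be the space of functions $h(y)=\sum_{i<d}h_i(y_i,y_{i+1})$ with mean zero under the uniform distribution. Its dimension is $N\le dM^2$. Let $\Theta\subset\mathcal F$ consist of the centered versions of such sums in which every term takes values in $[2\log\gamma,0]$. This set is compact and convex. Put
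$$L_y(\theta)=\theta(y)-\log\sum_{y'}e^{\theta(y')},\qquad p_\theta(y)=e^{L_y(\theta)}.$$
The sum is computed by multiplying transfer matrices. Every $\gamma$-chain equals some $p_\theta$, with its initial probabilities absorbed into the first term.

Conversely, each $p_\theta$ is a Markov chain. Its transition probability from $a$ to $b$ is proportional to $e^{\theta_i(a,b)}\beta_{i+1}(b)$, where $\beta_d=1$ and $\beta_i(a)=\sum_be^{\theta_i(a,b)}\beta_{i+1}(b)$. Its initial law is proportional to $\beta_1$. Each of these factors varies by a ratio of at most $\gamma^{-2}$. Since $M\le1/\gamma$, it follows that $p_\theta$ is a $\nu$-chain with $\nu=\gamma^5$.

**Moment bounds.** For $h\in\mathcal F$, let $c_i$ be the largest change in $h$ caused by changing coordinate $i$. We claim that every $\nu$-chain $p$ satisfies
$$\operatorname{Var}_ph\ge\frac{\nu^5}2\sum_ic_i^2,\qquad\log\mathbb E_pe^{h-\mathbb E_ph}\le\frac1{8\nu^2}\sum_ic_i^2.$$

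For the first bound, condition on the even coordinates. The odd coordinates are then independent, and $h$ is additive in them. Fix an odd $i$, together with neighbors and symbols $a,b$ that attain $c_i$. These neighbors and $a$ occur together with probability at least $\nu^3$. Given the neighbors, $b$ has probability at least $\nu^2$. So coordinate $i$ contributes at least $\nu^5c_i^2$ to the expected conditional variance. Exchange the parities and average the two bounds.

For the second bound, two copies of the chain started from different states at step $i$ can be coupled to differ at step $j$ with probability at most $(1-\nu)^{j-i}$. The $i$-th increment of the Doob martingale of $h$ thus has conditional range at most $\sum_{j\ge i}(1-\nu)^{j-i}c_j$. By Young's convolution inequality, the squares of these ranges sum to at most $\nu^{-2}\sum_ic_i^2$. Hoeffding's lemma proves the claim. Applying it to small multiples of $h$ also gives $\operatorname{Var}_ph\le\sum_ic_i^2/(4\nu^2)$.

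Equip $\mathcal F$ with the Euclidean norm $\|h\|^2=\nu^7\operatorname{Var}_{\rm unif}h$. Then $\Theta$ lies in the ball of radius $2d/\gamma$. The bounds above apply to both $p_\theta$ and the uniform distribution, and they yield
$$\operatorname{Var}_{p_\theta}h\ge2\|h\|^2,\qquad\log\mathbb E_{p_\theta}e^{h-\mathbb E_{p_\theta}h}\le K\|h\|^2,\qquad K=\nu^{-14}.$$
The first inequality shows that $L_y+\|\cdot\|^2$ is concave on $\Theta$.

**The sum.** Let $\mathcal U$ be the span of the eigenvectors of $A$ with eigenvalue above $1/(2K)$. Each such eigenvalue contributes at least $1/(3K)$ to $\mathrm{df}(A)$, so $\dim\mathcal U\le3Kk$. Obtain $A'$ by lowering these eigenvalues to $1/(2K)$. Then $\operatorname{tr}A'\le2k$.

Cover the projection of $\Theta$ onto $\mathcal U$ by at most $(1+2r\sqrt{2KN})^{3Kk}$ closed cubes of diameter at most $(2K)^{-1/2}$. Their preimages cover $\Theta$ by compact convex pieces. On a nonempty piece, let $\theta_0$ minimize $\theta^\top A^{-1}\theta$. For $\theta=\theta_0+v$ in that piece, first-order optimality and the diameter bound give
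$$\theta^\top A^{-1}\theta\ge v^\top A^{-1}v\ge v^\top A'^{-1}v-1.$$
Let $G(y)=\nabla L_y(\theta_0)$, so that $\langle G(y),h\rangle=h(y)-\mathbb E_{p_{\theta_0}}h$. By concavity,
$$L_y(\theta)-\theta^\top A^{-1}\theta\le L_y(\theta_0)+1+\langle G(y),v\rangle-v^\top A'^{-1}v\le L_y(\theta_0)+1+\tfrac14G(y)^\top A'G(y).$$
With a real Gaussian vector $\xi\sim\mathcal N(0,A'/2)$,
$$\mathbb E_{p_{\theta_0}}e^{G^\top A'G/4}=\mathbb E_\xi\mathbb E_{p_{\theta_0}}e^{\langle G,\xi\rangle}\le\mathbb E_\xi e^{K\|\xi\|^2}=\det(I-KA')^{-1/2}\le e^{2Kk}.$$
Each piece therefore contributes at most $e^{1+2Kk}$ to $\sum_ye^{\Phi_A(y)}$. Summing over the pieces proves the proposition. ∎

### B.4 Mistake Bound

*Proof of Proposition 3.4.* Write $\Sigma_t=I+A_t$. Within one round we drop the index $t$ and put
$$w=z+g,\qquad a=\frac\eta{1+\langle g,z\rangle},\qquad u=a\,w^\top\Sigma^{-1}w.$$
Since $z=Ag$, we have $\Sigma^{-1}w=g$. Since $A\succeq I/N$, we have $\|g\|^2\le N\langle g,z\rangle$ and $\|w\|\le(N+1)r$. Consequently,
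$$u=a\big(\langle g,z\rangle+\|g\|^2\big)\le\frac1{N+1},\qquad a\|w\|^2\le r^2,\qquad\widetilde\Sigma^{-1}=\Sigma^{-1}-\frac{a\,gg^\top}{1+u}.$$

**Step 1: size of the matrices.** The function $\mathrm{df}(A(\rho))$ is continuous and nonincreasing, with limit $N/(N+1)<1$. Thus $\rho_t$ exists, and $\mathrm{df}(A_t)\le k$ for all $t$.

Induction gives $\Sigma_t\preceq\Lambda I$, because $1+1/N\le\Lambda$ and
$$e^{-\eta/k}(\Lambda+r^2)=e^{-\eta/k}(1+\eta/k)\Lambda\le\Lambda.$$
For $\sigma\ge1$ we have $\log\sigma\le(1-1/\sigma)(1+\log\sigma)$. Summing over eigenvalues gives $\log\det\Sigma_t\le k(1+\log\Lambda)$.

**Step 2: total shrinkage.** Define $\Psi(\Sigma)=\log\det\Sigma+\operatorname{tr}\Sigma^{-1}$. The rank-one update changes it by
$$\Psi(\widetilde\Sigma)-\Psi(\Sigma)=\log(1+u)-\frac{a\|g\|^2}{1+u}\le a\langle g,z\rangle+u^2\le2\eta.$$

Let $\sigma_j(\rho)$ be the eigenvalues of $I+A(\rho)$. Apart from finitely many values of $\rho$,
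$$\frac d{d\rho}\Psi(I+A(\rho))=-\sum_{j:\ \sigma_j(\rho)>1+1/N}\Big(1-\frac1{\sigma_j(\rho)}\Big)\le\min\{0,\ 1-\mathrm{df}(A(\rho))\}.$$
For $\eta/k<\rho<\rho_t$, this derivative is at most $1-k$. Hence
$$\Psi(\Sigma_{t+1})\le\Psi(\Sigma_t)+2\eta-(k-1)(\rho_t-\eta/k).$$
The function $\log\sigma+1/\sigma$ increases on $[1,\infty)$, and all eigenvalues of $\Sigma_1$ take the smallest permitted value. So $\Psi(\Sigma_{T+1})\ge\Psi(\Sigma_1)$, and summing over rounds gives
$$\sum_{t\le T}\rho_t\le\frac{\eta T}k+\frac{2\eta T}{k-1}\le\frac{5\eta T}k.\tag{5}$$

**Step 3: what a mistake implies.** The objective defining $\Phi_A(y)$ is a concave function minus $\theta^\top(I+A^{-1})\theta$, and $z$ maximizes it over a convex set. Therefore, for every $\theta\in\Theta$,
$$L_y(\theta)-\theta^\top A^{-1}\theta\le\Phi_A(y)-(\theta-z)^\top(I+A^{-1})(\theta-z).$$
With $S=\langle g,z\rangle+\|\theta-z\|^2$, this reads
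$$L_y(\theta)-\Phi_A(y)\le2\langle g,\theta\rangle-S.\tag{6}$$
If (4) fails for $\theta$, the left side exceeds $(1-S)/2$, so $4\langle g,\theta\rangle>1+S$. In particular $\theta\ne0$. We also have
$$\theta^\top\Sigma^{-1}\theta=\min_v\big\{v^\top A^{-1}v+\|\theta-v\|^2\big\}\le S.$$
It follows that
$$16\langle g,\theta\rangle^2>(1+S)^2\ge\big(1+\langle g,z\rangle\big)\,\theta^\top\Sigma^{-1}\theta.\tag{7}$$

**Step 4: counting mistakes.** We may assume $V\ne\{0\}$. Let the columns of $B$ be an orthonormal basis of $V$, and set
$$\Delta_t=\log\det(B^\top\Sigma_t^{-1}B)\in[-m\log\Lambda,\,0].$$
The matrix determinant lemma gives
$$\frac{\det(B^\top\widetilde\Sigma^{-1}B)}{\det(B^\top\Sigma^{-1}B)}=1-\frac a{1+u}\max_{\theta\in V\setminus\{0\}}\frac{\langle g,\theta\rangle^2}{\theta^\top\Sigma^{-1}\theta}.$$
This ratio is always at most one. If (4) fails for some $\theta\in\Theta\cap V$, then (7) and $u\le1/2$ bound it by $1-\eta/24$.

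Since $\Sigma_{t+1}\succeq e^{-\rho_t}\widetilde\Sigma$, the shrinkage raises the log determinant by at most $m\rho_t$. If there are $F$ rounds with a failure, summing and applying (5) gives
$$\frac{\eta F}{24}\le m\log\Lambda+\frac{5m\eta T}k.$$
This is the stated bound. ∎

### B.5 Conformal Training and Side Information

*Proof of Theorems 4.1 and 5.1.* Theorem 4.1 is the case $m=1$, so we prove Theorem 5.1. Let $v=\mathbb E|H_Z|$, and let $p^{(j)}$ be the distribution that Lemma 2.2 assigns to $H_j$. Markov's inequality gives $\mathbb P(|H_Z|>4v/\varepsilon)\le\varepsilon/4$. Therefore
$$\mathbb P\Big(W\in H_Z\ \text{ and }\ p^{(Z)}(W)\ge\frac\varepsilon{4\kappa v}\Big)\ge1-\alpha+\frac{3\varepsilon}4.\tag{8}$$

**Step 1: discretization, for regression only.** Put $\beta=\varepsilon/(48md^3)$ and $J=\lceil2/\beta\rceil$. Draw $\lceil J\log(4dJ/\delta)\rceil$ residuals and cut each axis at their coordinates. This gives at most $M=(m\zeta)^{O(1)}$ half-open intervals per axis.

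With probability at least $1-\delta/4$, the interior of every interval has marginal probability at most $\beta$. To see this, represent each coordinate by the quantile transform of a uniform variable. With that probability, each of $J$ equal parts of $[0,1]$ is hit on every axis, and any interval of length above $\beta$ contains one of these parts.

Replace each residual by its cell, viewed as a word in $[M]^d$. Convert a code $q$ on cells into a code on $\mathbb R^d$ by using the density $q(\text{cell})/|\text{cell}|$. Set this density to zero on unbounded cells and to $+\infty$ on the cutting hyperplanes, which have volume zero.

Fix $j$, and write $p^{(j)}\propto\exp(-\sum_if_i)$ as at the end of Section B.1. On axis $i$, mark every interval whose interior contains an endpoint of one of the sets
$$\{f_i\le\ell/d\},\qquad\ell=0,1,\dots,d(d+1).$$
At most $6d^2$ intervals are marked for each $i$ and $j$. So the probability that some coordinate of $W$ lies in the interior of a marked interval is at most $6md^3\beta=\varepsilon/8$.

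Suppose $y\in H_j$ avoids the hyperplanes and the marked intervals. Taking $\ell=\lceil df_i(y_i)\rceil$ shows that the interval containing $y_i$ is bounded and that $f_i\le f_i(y_i)+1/d$ on its interior. The average of $p^{(j)}$ over the cell of $y$ is then at least $p^{(j)}(y)/e$.

We now replace $p^{(j)}$ by its cell probabilities, which form a product distribution. In (8), this costs a factor $e$ in density and $\varepsilon/8$ in probability.

**Step 2: online-to-batch conversion.** Use the algorithm of Theorem 3.1 with $\varepsilon/32$ in place of $\varepsilon$.

- If $Z$ is observed, run a separate copy for each value of $Z$, each with one competitor. Let $q_t(\cdot\mid j)$ be the code of copy $j$ before round $t$.
- If $Z$ is unobserved, run one copy with $m$ competitors, and put $q_t(\cdot\mid j)=q_t$ for all $j$.

Let $I_t$ indicate that (4) fails in round $t$ for the parameter of $p^{(Z_t)}$. In both cases, $\sum_tI_t\le\varepsilon T/32+mT_0$.

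Let $b_t$ be the conditional expectation of $I_t$ given the past. Since $1-b+b/e\le e^{-b/2}$, the process $\exp\sum_t(b_t/2-I_t)$ is a supermartingale. With probability at least $1-\delta/4$,
$$\sum_{t\le T}b_t\le2\sum_{t\le T}I_t+2\log(4/\delta).$$
Take $T=\lceil32(mT_0+\log(4/\delta))/\varepsilon\rceil$. Then $b_{t^*}\le\varepsilon/8$ for some $t^*\le T$.

The average code $Q$ is at least $q_{t^*}/T$. Combining this with (8) and Step 1, a fresh sample satisfies
$$\mathbb P\big(Q(W\mid Z)\ge\tau\big)\ge1-\alpha+\frac\varepsilon2,\qquad\tau=\frac\varepsilon{4\kappa Te^{R+1}v},\tag{9}$$
conditionally on the training data.

**Step 3: calibration.** By (9) and Hoeffding's inequality, with probability at least $1-e^{-n\varepsilon^2/8}\ge1-\delta/4$, at least $(1-\alpha+\varepsilon/4)n$ calibration points have $Q\ge\tau$. As $n\ge8/\varepsilon$, this count is at least $\lceil(1-\alpha)(n+1)\rceil$. Thus $\hat s\le-\log\tau$.

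By (1), and because $\phi_x$ preserves size, every prediction set has size at most $1/\tau$. Finally, $\kappa T=(m\zeta)^{O(1)}$. We have $R=O(\varepsilon^{-1}\log(m\zeta))$ when $Z$ is observed and $R=O(m\varepsilon^{-1}\log(m\zeta))$ otherwise. Substituting in (9) proves both claims. ∎

### B.6 Dimension-Free Coding Loss

*Proof of Proposition 4.2.* Run Steps 1 and 2 above with $m=1$, so that $k=O(1/\varepsilon)$. For each $A=A_t$, let $\mathcal U$ be the span of its eigenvectors with eigenvalue above one. Then $\dim\mathcal U\le2k$. Let $A'$ equal $4I$ on $\mathcal U$ and $A$ on $\mathcal U^\perp$. We have
$$\log\det(I+A')\le2k\log5+2k\le6k.$$

Take a grid in $\mathcal U$ that comes within distance one of every point of norm at most $\sqrt d$. It needs only $(dk)^{O(k)}$ points. For each $t$ and each grid point $c$, Proposition 3.2 shows that $\exp(\Phi_{A',c}-6k)$ is a code. Let $\mathcal Q$ be the list of these codes, so $|\mathcal Q|=\zeta^{O(1/\varepsilon)}$.

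Let $\theta$ be the competitor's parameter. Choose $t=t^*$, and choose $c$ within distance one of the projection of $\theta$ onto $\mathcal U$. For any word $y$, the maximizer $z$ in $\Phi_A(y)$ satisfies
$$(z-c)^\top A'^{-1}(z-c)\le z^\top A^{-1}z+\tfrac12\|z-\theta\|^2+\tfrac12.$$
Whenever $y$ satisfies (4), it follows that
$$\Phi_{A',c}(y)\ge\Phi_A(y)-\tfrac12\|z-\theta\|^2-\tfrac12\ge L_y(\theta)-1.$$
Markov's inequality is not needed when $m=1$. Hence some $q\in\mathcal Q$ has
$$\mathbb P\big(q(W)\ge\tau^*\big)\ge1-\alpha+\frac{3\varepsilon}4,\qquad\tau^*=\frac{e^{-6k-2}}{\kappa|H|}.$$

Draw $O(\varepsilon^{-2}\log(|\mathcal Q|/\delta))$ further samples. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\delta/4$ they estimate $\mathbb P(q(W)\ge\tau)$ to within $\varepsilon/8$ for all $q\in\mathcal Q$ and all $\tau$. Among pairs $(q,\tau)$ whose estimate is at least $1-\alpha+5\varepsilon/8$, select one with the largest $\tau$. It has $\tau\ge\tau^*$ and true probability at least $1-\alpha+\varepsilon/2$.

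Step 3, applied to the selected code, gives $|\mathcal C(x)|\le e^{6k+2}\kappa|H|$. The failure probabilities add up to at most $\delta$. ∎
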